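# Constant-Ratio Algorithms for k-Clustering by the Largest Variance and by the Sum of Variances

Claude

*Autonomous unpublished manuscript*

We divide $n$ points of Euclidean space into $k$ clusters and judge each cluster by its variance. Whether we minimize the largest variance or the sum of the variances, a constant approximation ratio is attainable in polynomial time, with $k$ and the dimension part of the input. In this setting, ratios arbitrarily close to 1 are unattainable unless P = NP.

## Abstract

The variance of a cluster is the average squared distance from its points to its centroid. Hasegawa, Imai, Inaba, Katoh and Nakano defined three variance-based errors: the variance multiplied by the zeroth, first and second power of the cluster size. The last two have since been studied at length, as $k$-means and $\ell_2^2$ min-sum clustering. We ask how well one can cluster by the variance itself when $k$ is large. This error behaves differently from the other two, because adding points to a cluster can decrease it.

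For rational input points, with repetitions allowed and with $k$ and the dimension $d$ part of the input, we prove four results.

- The minimax $k$-clustering problem with variance has a deterministic polynomial-time algorithm whose worst case ratio is an absolute constant. It uses exactly $k$ clusters.
- The same holds for the min-sum $k$-clustering problem with variance.
- The minimax problem is NP-hard to approximate within any ratio below $9/8$, already for $d=2$.
- For unbounded $d$, the min-sum problem is NP-hard to approximate within some constant ratio above 1.

The ratios of our algorithms are very large, so the results classify the two problems and are not meant for practical use.

## 1 Introduction

In color quantization, the variance of a cluster is the mean squared error of the pixels that share one entry of the color table. Bounding every variance gives a guarantee for each entry, including the rarely used ones. The same requirement occurs in data summarization, where BIRCH [18] can impose a threshold on the standard deviation of each of its small clusters.

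Let $S$ be a set of $n$ points in $\mathbb{Q}^d$. Points may coincide, and they are counted with multiplicity. A $k$-clustering, for $k\le n$, is a partition of $S$ into $k$ nonempty clusters. For a cluster $C$ with centroid $\bar p(C)$,

$$\mathrm{Var}(C)=\frac1{|C|}\sum_{p\in C}\|p-\bar p(C)\|^2=\frac1{|C|^2}\sum_{\{p,q\}\subseteq C}\|p-q\|^2. \tag{1}$$

Hasegawa et al. [11] introduce the errors $\mathrm{Var}(C)$, $|C|\,\mathrm{Var}(C)$ and $|C|^2\,\mathrm{Var}(C)$. They also introduce two objectives, the sum of the errors (min-sum) and their maximum (minimax). Their summary speaks of the sum of variances, while their theorems, including a ratio 2 in $O(n^{k+1})$ time, concern the sum-of-squared error $|C|\,\mathrm{Var}(C)$. Our question is what can be achieved when the word "variance" is taken literally.

Two examples show that the problems are different. First, put $n-2\ge2$ points at 0 and one point at each of 1 and 2, and let $k=2$. The optimum for the sum-of-squared error contains the cluster $\{1,2\}$, of variance $1/4$. Isolating the point 2 gives total variance less than $1/n$. Thus an exact $k$-means solution can lose a factor $n/4$ in both of our problems.

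Second, put $k$ points at each of the $k+1$ vertices of a regular simplex with unit edges. Handing the points of one vertex to the other $k$ vertices, one each, makes all variances less than $1/k$. Any $k$-clustering that keeps coincident points together has a variance of at least $1/4$. Thus, in the minimax problem, every rule that assigns points by position alone can lose a factor $k/4$.

Inaba, Katoh and Imai [12] define the errors $|C|^\alpha\mathrm{Var}(C)$ and characterize the min-sum optima for $\alpha=1,2$ by Voronoi diagrams. For the approximability of these two cases, see [3, 13, 14]. The nearest relative of our minimax problem is minimum-load clustering, in which the distances in a cluster are summed but not averaged. For it, Ahmadian et al. [2] give an approximation scheme on the line, Gamlath and Grinberg [10] a ratio $O(1/\varepsilon^2)$ with $(1+\varepsilon)k$ clusters, and Bandyapadhyay et al. [5] a constant ratio in time exponential in $k$. There every cluster has the same budget. Here the budget is proportional to the size of the cluster, so points supply capacity as well as consume it. Average errors are also treated in [1], with lower bounds on cluster sizes in place of a bound on their number. The nearest relative of our min-sum problem is the sum of radii or diameters [8]. We have found no earlier polynomial-time constant ratio for either variance problem with $k$ in the input, even in the plane.

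In this paper we treat the minimax problem first. We group the points into sites of bounded radius and decide which sites to dissolve into others. The main step shows that, fractionally, a site never has to be dissolved into much smaller ones, because these could be dissolved into each other instead. This yields a linear program that can be rounded without extra clusters. We then turn to the min-sum problem. There we show that covers are as good as partitions up to a constant factor, which makes the primal-dual method applicable. Each part ends with a hardness result.

## 2 Minimax k-clustering with variance

We begin with facts used for both objectives. Write $B(c,r)$ for the set of points of $S$ within distance $r$ of $c$. For every point $c$,

$$\frac1{|C|}\sum_{p\in C}\|p-c\|^2=\mathrm{Var}(C)+\|\bar p(C)-c\|^2. \tag{2}$$

So the left side is always an upper bound on the variance. It is at most $2\,\mathrm{Var}(C)$ when $c$ is the point of $C$ nearest to the centroid. This point is the *constrained centroid* of [11], and we denote it by $c_C$.

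Making a singleton of the point farthest from the centroid does not increase the variance of the rest. It therefore suffices to find at most $k$ clusters.

We may assume that $k\ge2$ and that $S$ has more than $k$ distinct points. The optimum value OPT then lies between $\Delta^2/n^2$ and $\mathrm{Var}(S)$, where $\Delta$ is the least positive distance in $S$. By trying polynomially many powers of two and keeping the best result, we may assume that a number $T$ with $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$ is known. The algorithms use only squared distances, so all their arithmetic is rational.

In the rest of this section, squared distances are divided by $2T$. Then $\mathrm{OPT}\ge1/4$, and every cluster $C$ of an optimum minimax clustering satisfies

$$\sum_{p\in C}\|p-c_C\|^2\le|C|. \tag{3}$$

We fix the constants

$$\delta=10^{-8},\qquad r=\delta^{-1/2},\qquad R=40r/\delta,\qquad \beta=9\delta,\qquad \eta=1/600.$$

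### 2.1 Sites and plans

We partition $S$ into *sites* $A_1,\dots,A_N$, combining the greedy choice of a fullest ball [7] with ball growing [4]. Let $U$ be the set of points not yet in a site. Choose $c\in S$ maximizing $g=|U\cap B(c,r)|$, and put $U_t=U\cap B(c,(2t+1)r)$. The next site is $U_t$, for the least integer $t\ge0$ such that

$$|U_t|\ge g/\delta\qquad\text{or}\qquad|U_{t+1}|\le(1+\delta)|U_t|.$$

Let $c_i$ be the center chosen for $A_i$, and let $m_i=|A_i|$. Since $(1+\delta)^{19/\delta}>1/\delta$, we have $t\le19/\delta$, and so $A_i\subseteq B(c_i,R)$. We write $A_{\ge i}$ and $A_{>i}$ for the unions of the sites with the indicated indices.

**Lemma 2.1** *Let $O\subseteq B(c,r)$ for some $c\in S$. If $O$ meets $A_i$, then $|O\cap A_{\ge i}|\le m_i$ and $|O\cap A_{>i}|\le\delta m_i$.*

**Proof.** When $A_i$ is formed, $U=A_{\ge i}$, so $|O\cap A_{\ge i}|\le g\le m_i$. If the first stopping rule applies, then $g\le\delta m_i$ and we are done. Otherwise, note that $O$ has diameter at most $2r$ and meets $U_t$. Hence $O\cap A_{>i}\subseteq U_{t+1}\setminus U_t$, which has at most $\delta m_i$ points. □

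For distinct sites $j$ and $i$, define

$$D_{ji}=\max\Bigl\{1,\frac{\|c_j-c_i\|}{4R}\Bigr\},\qquad \ell_{ji}=\frac{m_jD_{ji}^2}{m_i}.$$

With $D_{ii}=0$, the function $D$ is a metric. The number $\ell_{ji}$ measures the cost of moving all of $A_j$ to $A_i$, relative to the size of $A_i$.

A *plan* consists of a set $Z$ of *closed* sites and a probability vector $\pi_j=(\pi_{ji})_{i\ne j}$ for each $j\in Z$. The other sites are *open*. The plan has an *arc* $j\to i$ when $\pi_{ji}>0$. The *load* of site $i$ is $\sum_{j\in Z}\pi_{ji}\ell_{ji}$.

**Lemma 2.2** *There is a plan with at most $k$ open sites and all loads at most $\beta$, in which every arc $j\to i$ ends at an open site and satisfies $D_{ji}^2\le m_i$.*

**Proof.** For each optimum cluster $C$, let $O_C=C\cap B(c_C,r)$. By (3), $|O_C|\ge|C|/2$. Process the clusters in any order. Cluster $C$ opens the site of least index that meets $O_C$ and is not yet open. Call this index $i_C$, and put $i_C=\infty$ if there is none. The sites that are never opened are closed.

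Define the weights

$$\omega_C(i)=\begin{cases}|O_C\cap A_i|&\text{if } i<i_C,\\ |O_C\cap A_{\ge i}|&\text{if } i=i_C,\\ 0&\text{if } i>i_C.\end{cases}$$

They sum to $|O_C|$, and are positive only at open sites that meet $O_C$. The sets $O_C$ are disjoint and each site is opened at most once, so Lemma 2.1 gives $\sum_C\omega_C(i)\le2m_i$.

Let $H_C$ be the set of indices $i$ with $\omega_C(i)>0$ and $|O_C\cap A_{\ge i}|\ge|O_C|/2$. By Lemma 2.1, $m_i\ge|C|/4$ for $i\in H_C$. If $i'$ is the first index of positive weight outside $H_C$, the weights from $i'$ on sum to $|O_C\cap A_{\ge i'}|<|O_C|/2$. Hence $H_C$ has total weight at least $|C|/4$.

We now send each point $p\in C$ that lies in a closed site $A_j$ to open sites.

If $p\in O_C$, then $j>i_C$, and we send $p$ to $i=i_C$. Here $\|c_j-c_i\|\le2R+2r$, so $D_{ji}^2=1\le m_i$. By Lemma 2.1, site $i$ receives at most $\delta m_i$ such points.

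If $p\notin O_C$, we divide $p$ among the sites of $H_C$ in proportion to their weights. Site $i$ gets a fraction of at most $4\omega_C(i)/|C|$. Since $\|p-c_C\|>r$,

$$\|c_j-c_i\|\le2R+r+\|p-c_C\|\le4R\,\|p-c_C\|/r.$$

Therefore $D_{ji}^2\le\delta\|p-c_C\|^2\le\delta|C|\le m_i$.

Let $m_j\pi_{ji}$ be the total amount sent from $A_j$ to site $i$. By (3),

$$\sum_j m_j\pi_{ji}D_{ji}^2\le\delta m_i+\sum_C\frac{4\omega_C(i)}{|C|}\,\delta|C|\le9\delta m_i.\qquad\square$$

### 2.2 A linear program without downward arcs

The plans produced by rounding will let a closed site receive points and pass them on. A distant point that is harmless in a large site may, however, ruin a small one. We therefore eliminate the arcs that lead to much smaller sites.

The *rank* of site $i$ is $h_i=\lfloor\log_2m_i\rfloor$. An arc $j\to i$ between distinct sites is *admissible* if $h_i\ge h_j$ and $D_{ji}^2\le4m_i$. It is *level* if $h_i=h_j$.

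Introduce a variable $x_{ji}\ge0$ for each admissible arc, and put $z_j=\sum_ix_{ji}$. We think of $z_j$ as the extent to which $j$ is closed, and require

$$\sum_jz_j\ge N-k, \tag{4}$$

$$\sum_jx_{ji}\ell_{ji}\le\eta(1-z_i)\quad\text{for every site }i, \tag{5}$$

$$x_{ji}\ell_{ji}\le\eta z_j\quad\text{for every admissible arc }j\to i. \tag{6}$$

Note that (5) implies $z_i\le1$.

**Lemma 2.3** *The system (4)–(6) is feasible.*

**Proof.** Take the plan of Lemma 2.2 and start from $x=0$. For each closed site $j$ we increase $x$ so that the left side of (4) grows by at least 1.

*Case 1: at least half of $\pi_j$ lies on sites of rank at least $h_j$.* Let $(x_{ji})_i$ be $\pi_j$ conditioned on those sites. Then $z_j=1$, and $x_{ji}\ell_{ji}\le2\pi_{ji}\ell_{ji}\le2\beta$. So (6) holds on these arcs.

*Case 2: otherwise.* We leave $z_j=0$ and partly close the recipients of $j$ instead. For $a\ge1$, let $G_a$ be the set of sites $g$ of rank $h_j-a$ with $\pi_{jg}>0$, and let $\phi_a=\pi_j(G_a)$. Retain those $a$ with $\phi_a\ge2^{-a-2}$. The other values $\phi_a$ sum to at most $1/4$, so the retained ones sum to at least $1/4$.

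Fix a retained $a$. For $g\in G_a$,

$$m_g/m_j<2^{1-a}\le8\phi_a,\qquad \pi_{jg}\le\beta/\ell_{jg}\le8\beta\phi_a\le\phi_a/3.$$

Sort $G_a$ by the distance $D_{jg}$. By the second inequality, we can cut the list into a near part $G^-$ and a far part $G^+$, each of $\pi_j$-measure at least $\phi_a/3$.

For $g\in G^-$ and $i\in G^+$ we have $D_{gi}\le2D_{ji}$. So $g\to i$ is an admissible level arc, and

$$\ell_{gi}\le4(m_g/m_j)\,\ell_{ji}\le32\phi_a\ell_{ji}.$$

Increase $x_{gi}$ by $x^j_{gi}=12\pi_{jg}\pi_{ji}/\pi_j(G^+)$. This adds $12\pi_{jg}$ to $z_g$. Over all $g\in G^-$ and all retained $a$, the total addition is at least $12\cdot\frac13\cdot\frac14=1$. Moreover,

$$x^j_{gi}\ell_{gi}\le96\,(12\pi_{jg})\,(\pi_{ji}\ell_{ji}). \tag{7}$$

After all closed sites are processed, (4) holds. Summing (7) over $j$ and using $\pi_{ji}\ell_{ji}\le\beta$ gives $x_{gi}\ell_{gi}\le96\beta z_g$, which proves (6) for the arcs of Case 2.

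It remains to check (5). A closed site $i$ receives nothing and has $z_i\le1$. Let $i$ be open. In either case, site $j$ adds at most $1152\,\pi_{ji}\ell_{ji}$ to the left side of (5); in Case 2 this follows by summing (7) over $g$. The left side is thus at most $1152\beta\le\eta/2$. Only sites $j$ of higher rank contribute to $z_i$, and these have $\ell_{ji}\ge1$. Hence $z_i\le12\sum_j\pi_{ji}\ell_{ji}\le12\beta\le1/2$. □

### 2.3 Rounding the linear program

Sites with large $z_j$ are rounded by a counting argument. For the others we use sampling followed by alteration, a standard method for packing problems (see [6]).

**Lemma 2.4** *From a solution of (4)–(6), we can compute in deterministic polynomial time a plan with at most $k$ open sites such that all arcs are admissible, all loads are at most $1/6$, and no walk has three consecutive level arcs.*

**Proof.** Let $W=\{j:z_j\ge1/16\}$ and $Y=\sum_{j\in W}(1-z_j)$. Delete all level arcs that end in $W$. Every level arc has $\ell_{ji}\ge1/2$, so by (5) the deleted variables sum to at most $2\eta Y$.

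Call $j$ *damaged* if its deleted outgoing variables sum to more than $z_j/2$. The values $z_j$ of the damaged sites sum to at most $4\eta Y$. Let $Z_1$ consist of the undamaged sites in $W$, and $L$ of the undamaged sites outside $W$ with $z_j>0$. Since $1\le16z_j$ on $W$,

$$|Z_1|+\sum_{j\in L}z_j\ \ge\ |W|+\sum_{j\notin W}z_j-64\eta Y\ \ge\ \sum_jz_j\ \ge\ N-k. \tag{8}$$

For $j\in Z_1\cup L$, normalize its surviving outgoing variables to a probability vector $\sigma_j$. Then $\sigma_{ji}\le2x_{ji}/z_j$. By (5) and (6), for every site $i$,

$$\sum_{j\in Z_1}\sigma_{ji}\ell_{ji}\le32\eta,\qquad\sum_{j\in L}z_j\sigma_{ji}\ell_{ji}\le2\eta,\qquad\sigma_{ji}\ell_{ji}\le2\eta\ \ (j\in L). \tag{9}$$

Form a set $X\subseteq L$ by including each $j$ independently with probability $2z_j<1/8$. Let $X_i$ be the indicator of $i\in X$, and put

$$\Lambda_{ji}=\sum_{g\in L\setminus\{j\}}X_g\sigma_{gi}\ell_{gi}.$$

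Say that $i$ is *blocked for* $j$ if $i\in X$ or $\Lambda_{ji}>32\eta$. Let $Z_2$ be the set of those $j\in X$ whose blocked sites have $\sigma_j$-measure at most $1/2$. Then

$$|Z_2|\ \ge\ \Psi:=\sum_{j\in L}X_j\Bigl(1-2\sum_{i\ne j}\sigma_{ji}\Bigl(X_i+\frac{\Lambda_{ji}}{32\eta}\Bigr)\Bigr),$$

because every summand is at most 1, and those with $j\notin Z_2$ are nonpositive.

The factor multiplying $X_j$ is independent of $X_j$. By (9), $\mathbb E\Lambda_{ji}\le4\eta$, so this factor has expectation at least $1-2(\frac18+\frac18)=\frac12$. Hence $\mathbb E\Psi\ge\sum_{j\in L}z_j$. Since $\Psi$ is an explicit multilinear polynomial of degree two, the method of conditional expectations finds a set $X$ with $|Z_2|\ge\sum_{j\in L}z_j$.

Close the sites of $Z_1\cup Z_2$. By (8), at most $k$ sites stay open. For $j\in Z_1$ let $\pi_j=\sigma_j$. For $j\in Z_2$ let $\pi_j$ be $\sigma_j$ conditioned on the sites not blocked for $j$.

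If some $j\in Z_2$ has an arc to $i$, the load that $Z_2$ puts on $i$ is at most $2(\Lambda_{ji}+\sigma_{ji}\ell_{ji})\le68\eta$. Together with (9), every load is at most $100\eta=1/6$.

Finally, consider consecutive level arcs $j\to g\to i$. Neither $g$ nor $i$ lies in $W$. Since $g$ is closed, $g\in Z_2$, and so $i\notin X$. Thus $i$ is open and has no outgoing arc. □

### 2.4 An approximation algorithm with constant worst case ratio

We use the rounding theorem for unrelated machines [15, 17]. Suppose that jobs are assigned fractionally to machines, and that job $p$ has size $t_{pi}\ge0$ on machine $i$. Then one can assign every job wholly, in polynomial time, so that the total size on each machine $i$ grows by at most the largest $t_{pi}$ among the jobs of which $i$ held a positive fraction.

**Lemma 2.5** *From a plan as in Lemma 2.4, we can compute in polynomial time a clustering with one cluster for each open site and all variances at most $22526R^2$.*

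**Proof.** Ranks do not decrease along arcs, and level walks have length at most two. So the plan is acyclic. Starting at site $j$, follow the transition probabilities $\pi$ until an open site is reached. Let $u_{ji}$ be the probability of visiting $i$, with $u_{jj}=1$.

On any path, at most three arcs end at sites of a given rank. Hence, if $u_{ji}>0$, admissibility gives

$$D_{ji}\le3\sum_{a\ge0}2\cdot2^{(h_i+1-a)/2}\le30\sqrt{m_i}. \tag{10}$$

Put $M_i=\sum_jm_ju_{ji}$ and $E_i=\sum_jm_ju_{ji}D_{ji}^2$. We show by induction along the arcs that $M_i\le2m_i$ and $E_i\le m_i$. Condition on the site $g$ visited just before $i$. Using $D_{gi}\ge1$, $D_{ji}^2\le2D_{jg}^2+2D_{gi}^2$ and the bound on the loads,

$$M_i=m_i+\sum_g\pi_{gi}M_g\le m_i+2\sum_g\pi_{gi}m_gD_{gi}^2\le2m_i,$$

$$E_i\le\sum_g\pi_{gi}\,(2E_g+2M_gD_{gi}^2)\le6\sum_g\pi_{gi}m_gD_{gi}^2\le m_i.$$

Now regard the open sites as machines. Each point of a closed site $A_j$ is a job of size $D_{ji}^2$ on machine $i$, assigned to it with fraction $u_{ji}$. By (10) and the rounding theorem, we obtain an assignment of total size at most $901m_i$ on each machine $i$.

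The cluster of $i$ consists of $A_i$ and the points assigned to $i$, so it has at least $m_i$ points. A point received from $A_j$ lies within $R+4RD_{ji}\le5RD_{ji}$ of $c_i$. By (2), the variance is at most $R^2+25\cdot901R^2$. □

The algorithm forms the sites, solves (4)–(6), and applies Lemmas 2.4 and 2.5. Since $\mathrm{OPT}\ge1/4$ and $R=4\cdot10^{13}$, we arrive at our first theorem.

**Theorem 2.1** *For arbitrary $k$ and $d$, a $k$-clustering whose largest variance is at most $2\cdot10^{32}$ times the optimum can be computed deterministically in time polynomial in the input size.*

Some constant loss is unavoidable, even in the plane.

**Theorem 2.2** *For $d=2$ and $k$ part of the input, it is NP-hard to approximate the minimax $k$-clustering problem with variance within any ratio below $9/8$.*

**Proof.** Moore and Robson [16] showed that it is NP-complete to decide whether a finite region of the square lattice can be tiled by L-shaped trominoes. Represent the cells by a set $S\subseteq\mathbb Z^2$, where we may assume $|S|=3k$. By (1), a tiling gives a $k$-clustering with all variances equal to $4/9$.

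The unit-distance graph of $\mathbb Z^2$ is bipartite. So three lattice points determine at most two unit distances, and their variance is at least $5/9$ unless they form an L. Four lattice points determine at most four unit distances, so their variance is at least $8/16$. The same bound holds for larger sets, by repeatedly removing the farthest point. Thus a $k$-clustering with all variances below $1/2$ consists of $k$ triples, and is a tiling. □

## 3 Min-sum k-clustering with variance

From now on OPT is the least sum of variances, distances are unscaled, and $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$. The *cost* of a family of nonempty subsets of $S$ is the sum of their variances.

### 3.1 Covers and families of balls

Deleting the overlaps of a cover arbitrarily can greatly increase its cost. The next lemma removes them with constant loss.

**Lemma 3.1** *A cover of $S$ by $m$ nonempty subsets can be turned in polynomial time into a clustering with at most $m$ clusters and at most 18 times the cost.*

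**Proof.** Number the sets $Q_1,\dots,Q_m$ by nonincreasing size. Let $\mu_i$ and $v_i$ be the centroid and variance of $Q_i$. The set $O_i=\{p\in Q_i:\|p-\mu_i\|^2\le2v_i\}$ contains at least half of $Q_i$.

Scan the indices in order. If $O_i$ is disjoint from $O_g$ for all indices $g$ kept so far, keep $i$ and put $g(i)=i$. Otherwise let $g(i)$ be a kept index with $O_{g(i)}\cap O_i\ne\emptyset$.

Each point $p$ now selects an index $i$ with $p\in Q_i$ and joins the cluster $C_{g(i)}$. If $p\in O_g$ for a kept $g$, it selects $g$. Hence $|C_g|\ge|Q_i|/2$ whenever $g(i)=g$. A point of $C_g$ that selected $i\ne g$ satisfies

$$\|p-\mu_g\|^2\le3\,(\|p-\mu_i\|^2+2v_i+2v_g).$$

Averaging over $C_g$ gives

$$\mathrm{Var}(C_g)\le2v_g+6v_g+18\sum_{i\ne g,\ g(i)=g}v_i.$$

Summing over the kept indices proves the lemma. □

A *ball* $f$ is given by a center $c_f\in S$ and a radius $\rho_f$, where $\rho_f$ is the distance from $c_f$ to some point of $S$ and $\rho_f^2\le4T$. Put $B_f=B(c_f,\rho_f)$. For a nonempty family $F$ of balls, define

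$$w(p,f)=\frac{\|p-c_f\|^2}{|B_f|},\qquad\Phi(F)=\sum_{f\in F}\rho_f^2+\sum_{p\in S}\min_{f\in F}w(p,f).$$

Each point is *served* by one ball attaining its minimum.

**Lemma 3.2** *Some family $F^*$ of at most $k$ balls has $\Phi(F^*)\le8\,\mathrm{OPT}$. Conversely, any family $F$ yields in polynomial time a clustering with at most $|F|$ clusters and cost at most $18\,\Phi(F)$.*

**Proof.** For an optimum cluster $C$, let $v\le2\,\mathrm{Var}(C)\le2T$ be the mean squared distance of its points to $c_C$. Take the largest ball $f$ centered at $c_C$ with $\rho_f^2\le2v$. It contains at least half of $C$, so $\rho_f^2+\sum_{p\in C}w(p,f)\le4v$. This proves the first claim.

For the converse, add to each $B_f$ the points served by $f$. By (2), this gives a cover of cost at most $\Phi(F)$. Now apply Lemma 3.1. □

### 3.2 An approximation algorithm with constant worst case ratio

We follow the Lagrangian method of Jain and Vazirani [13]. The costs $w$ do not satisfy even an approximate triangle inequality, but it is enough to give priority to balls with more points. Ordering the balls and bounding their radii in advance are devices of Charikar and Panigrahy [8].

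**Lemma 3.3** *For every rational $\lambda>0$, we can compute in polynomial time a family $F$ with*

$$\Phi(F)\le72\,\mathrm{OPT}+9\lambda(k-|F|). \tag{11}$$

**Proof.** Raise numbers $\alpha_p$, $p\in S$, from zero at a common rate. A ball $f$ becomes *tight* when

$$\sum_p\max\{0,\alpha_p-w(p,f)\}=\lambda+\rho_f^2.$$

Stop raising $\alpha_p$ as soon as $\alpha_p\ge w(p,f)$ for some tight $f$, and call this ball the witness of $p$. The left side above never exceeds the right side. Summing over $F^*$, we find that the final values satisfy $\sum_p\alpha_p\le\Phi(F^*)+\lambda k$.

Let $N_f=\{p:\alpha_p>w(p,f)\}$. If $f$ is the witness of $p$ and $q\in N_f$, then $\alpha_q\le\alpha_p$. Indeed, $q$ stopped no later than the time at which $f$ became tight, and $p$ stopped no earlier.

Scan the tight balls by nonincreasing $|B_f|$. Put $f$ into $F$ if $N_f$ is disjoint from $N_g$ for all $g$ already in $F$. For $g\in F$,

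$$\lambda+\rho_g^2+\sum_{p\in N_g}w(p,g)=\sum_{p\in N_g}\alpha_p.$$

Consider any remaining point $p$, with witness $f$. If $f\in F$, then $w(p,f)\le\alpha_p$. Otherwise there are $g\in F$ with $|B_g|\ge|B_f|$ and a point $q\in N_f\cap N_g$. Then

$$w(p,g)\le3\,\bigl(w(p,f)+w(q,f)+w(q,g)\bigr)\le9\alpha_p.$$

Thus $\Phi(F)+9\lambda|F|\le9\sum_p\alpha_p$, which gives (11). □

The next lemma uses a family with few balls to reduce a clustering that has too many clusters.

**Lemma 3.4** *Let $F$ have $k_1\le k$ balls, and let $\mathcal C$ be a clustering with $k'>k$ clusters. In polynomial time we can find a cover of $S$ by $k$ sets, of cost at most*

$$3\,\mathrm{cost}(\mathcal C)+4\,\frac{k'-k}{k'-k_1}\,\Phi(F)+4T.$$

**Proof.** Put $w_p=\min_{f\in F}w(p,f)$ and $w(C)=\sum_{p\in C}w_p$. By averaging, each $C\in\mathcal C$ has a point $q$ with

$$\|q-\bar p(C)\|^2+|C|\,w_q\le\mathrm{Var}(C)+w(C).$$

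Put $C$ into the group $J_f$ of the ball $f$ that serves $q$. Then

$$\|\bar p(C)-c_f\|^2\le2\max\{1,|B_f|/|C|\}\,\bigl(\mathrm{Var}(C)+w(C)\bigr).$$

To *merge* a subfamily $J\subseteq J_f$, replace it by the single set $Q=B_f\cup\bigcup_{C\in J}C$. This saves $|J|-1$ sets. Since $|Q|\ge\max\{|B_f|,|C|\}$ for each $C\in J$, relation (2) gives

$$\mathrm{Var}(Q)\le3\sum_{C\in J}\mathrm{Var}(C)+\Bigl(\rho_f^2+2\sum_{C\in J}w(C)\Bigr).$$

Call the term in parentheses the surcharge, and let $e_f$ be its value for $J=J_f$. Then $\sum_fe_f\le2\,\Phi(F)$.

The groups with $|J_f|\ge2$ can together save at least $k'-k_1$ sets. Merge them in nondecreasing order of $e_f/(|J_f|-1)$ until exactly $k'-k$ sets are saved. If the last group has to save $t\ge1$ sets, merge only its $t+1$ clusters of least $w(C)$.

If the last group were charged $t\,e_f/(|J_f|-1)$, our ordering would bound the total surcharge by $\frac{k'-k}{k'-k_1}\cdot2\,\Phi(F)$. Its actual surcharge is at most $4T$ plus twice that charge, because $(t+1)/|J_f|\le2t/(|J_f|-1)$. □

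Putting these lemmas together, we obtain the min-sum counterpart of Theorem 2.1.

**Theorem 3.1** *For arbitrary $k$ and $d$, a $k$-clustering whose sum of variances is at most $1.5\cdot10^5$ times the optimum can be computed deterministically in time polynomial in the input size.*

**Proof.** For $\lambda=0$, the family of all balls of radius zero satisfies (11) and has more than $k$ members. Since $k\ge2$, any single ball $f$ satisfies (11) for $\lambda=\Phi(\{f\})$.

Bisection with Lemma 3.3 gives families $F_1,F_2$ of sizes $k_1\le k<k_2$, which satisfy (11) for two values of $\lambda$ differing by at most $T/(18n)$. Let $a=(k_2-k)/(k_2-k_1)$, so that $ak_1+(1-a)k_2=k$. The corresponding combination of the two inequalities gives

$$a\,\Phi(F_1)+(1-a)\,\Phi(F_2)\le72\,\mathrm{OPT}+T/2\le73\,\mathrm{OPT}.$$

If $a\ge1/2$, apply Lemma 3.2 to $F_1$, at cost at most $18\cdot146\,\mathrm{OPT}=2628\,\mathrm{OPT}$. Otherwise apply it to $F_2$. This gives a clustering $\mathcal C$ with $k'\le k_2$ clusters and the same cost bound, and we are done if $k'\le k$.

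If $k'>k$, then $(k'-k)/(k'-k_1)\le a$. Lemma 3.4, applied to $F_1$ and $\mathcal C$, gives a cover by $k$ sets of cost at most $(3\cdot2628+4\cdot73+8)\,\mathrm{OPT}=8184\,\mathrm{OPT}$. Lemma 3.1 turns it into a clustering of cost at most $147312\,\mathrm{OPT}$. □

### 3.3 Hardness of approximation

We represent edges by sums of unit vectors, as Awasthi et al. [3] do for $k$-means. Each vertex receives two nearby piles of points. Joining the piles doubles the size of the cluster, and so halves the price of attaching an edge to it.

**Theorem 3.2** *There is a constant $\varepsilon>0$ such that, with $k$ and $d$ part of the input, it is NP-hard to approximate the min-sum $k$-clustering problem with variance within $1+\varepsilon$.*

**Proof.** Let $G=(V,E)$ be a cubic graph with $\nu$ vertices and vertex cover number $\tau$, and let $t\le\nu$ be a positive integer. For some constant $\gamma>0$, it is NP-hard to distinguish $\tau\le t$ from $\tau>(1+\gamma)t$ [9].

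Put $M=\nu^4$ and $k=2\nu-t$. Take orthonormal vectors $e_0$ and $e_v$, $v\in V$. The *block* of a vertex $v$ consists of two piles of $M$ points each, at $e_v\pm e_0/\nu^2$. The block of an edge $uv$ is the single point $e_u+e_v$.

Suppose that $\tau\le t$, and take a vertex cover of size exactly $t$. Join the two piles of each cover vertex, and attach each edge to an endpoint in the cover. Every other pile forms its own cluster. Measuring distances from $e_v$ in (2) shows that $M\cdot\mathrm{OPT}\le t+|E|/2$.

Now suppose that $\tau>t$. We claim that, as $\nu\to\infty$,

$$M\cdot\mathrm{OPT}\ge(1-o(1))\Bigl(t+\frac{|E|}2+\frac{\tau-t}6\Bigr). \tag{12}$$

The right side is below $2\nu$, so we may assume that $\mathrm{OPT}\le2\nu/M$. Fix an optimum clustering. A cluster $C$ is *owned* by a block contributing the most points to it, and its other $\kappa$ points are *foreign*.

Different blocks are at distance at least 1, so (1) gives $\mathrm{Var}(C)\ge\kappa/(2|C|)$. Hence $\kappa\le4|C|/\nu^3$. For large $\nu$, it follows that $|C|\le3M$ and $\kappa\le12\nu$, and that a cluster owned by an edge is a singleton. Let $s$ be the number of these singletons.

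There are at most $24\nu^2=o(M)$ foreign points in all, so every vertex owns a cluster. As $k=2\nu-t$, at least $t+s$ vertices own exactly one.

Let a cluster $C$ owned by $v$ contain $a$ and $b$ points from the two piles of $v$. Let $y$ count its edge points, with weight 1 for edges incident with $v$ and weight 3 for the others. By (1),

$$M\,\mathrm{Var}(C)\ge(1-o(1))\Bigl(\frac{4ab}{(a+b)^2}+\frac{My}{a+b}\Bigr).$$

Call $C$ *big* if $a+b\ge3M/2$. The first term in the parentheses is then at least $8/9$. If $C$ is the only cluster owned by $v$, it is big and this term is $1-o(1)$.

Let $X$ be the set of vertices that own a big cluster, so that $|X|\ge t+s$. Every edge that is not a singleton contributes at least $1/2$ to the second term of its cluster. It contributes at least $2/3$ if it has no endpoint in $X$; let $u$ be the number of such edges. Summing over the clusters,

$$M\cdot\mathrm{OPT}\ge(1-o(1))\Bigl(t+\frac89(|X|-t)+\frac{|E|-s}2+\frac u6\Bigr).$$

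Since $s\le|X|-t$, we have $\frac89(|X|-t)-\frac s2\ge\frac16(|X|-t+s)$. Also $\tau\le|X|+s+u$. This proves (12).

Finally, $|E|\le3\tau$. So if $\tau>(1+\gamma)t$, the bound (12) exceeds $t+|E|/2$ by a factor of at least $1+\frac{\gamma}{15(1+\gamma)}-o(1)$. □

## 4 Concluding Remarks

With the variance itself as the error, and with $k$ and $d$ in the input, both objectives of [11] admit a constant ratio in polynomial time. Neither admits a polynomial-time approximation scheme unless P = NP. The only geometric fact used in Sections 2.1–2.4 to bound mean squared distances is the triangle inequality. Theorem 2.1 therefore also holds in a finite metric space, if the error of a cluster is its least mean squared distance to a point of the space.

We have not optimized the constants, and a ratio small enough for color quantization would probably need a different method. Two further questions remain open. Does the min-sum problem have an approximation scheme in fixed dimension? Does every monotone symmetric norm of the $k$ variances admit a constant ratio?
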